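\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Lh}{\hat{\mathcal{L}}}
\newcommand{\cs}{\mathcal{C}}
\newcommand{\ch}{\hat{\mathcal{C}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inp}[2]{\langle #1, #2\rangle}
\newcommand{\Mp}[1]{\mathcal{M}_+(#1)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rmk}{Remark}

\title{\bf A Short Proof of No Relaxation Gap \\ in Peak Time-Windowed Risk Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the peak time-windowed mean of a stochastic process equals the value of a linear program in occupation measures. This is the main theorem of Miller, Schmid, Tacchi, Henrion and Smith, whose proof rests on a representation theorem that turns feasible measures into stopped processes. We use no such theorem. Nearly optimal dual solutions are obtained directly from the value function of an elementary problem about finite martingales, and the only substantial outside ingredient is Aldous's tightness criterion. The same construction closes the duality gap and gives convergence of the moment-sum of squares hierarchy. For the expected shortfall, the analogous equality is shown to hold when the initial point and stopping time are randomized, and to fail in general when they are not.
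\end{abstract}

\section{Introduction}

Equipment that heats up slowly can survive a brief overload but not a sustained one. The relevant measure of stress is then an average over a moving window. Miller, Schmid, Tacchi, Henrion and Smith \cite{source} study the largest such average for a process with generator $\Lie$ in a state set $X\subset\R^n$. With an initial set $X_0\subseteq X$, a state function $p$, a horizon $T$ and a window length $h\in(0,T]$, their problem for the mean reads:

\begin{prob}\label{prob:window}
Over all $t^*\in[h,T]$ and all trajectories $x$ of $\Lie$ on $[0,t^*]$ that start at a point of $X_0$, compute
\begin{equation}
P^*=\sup\ \E\left[\frac1h\int_{t^*-h}^{t^*}p(x(t))\,dt\right].
\end{equation}
\end{prob}

Their main theorem \cite[Theorem 4.3]{source} states that a Linear Program (LP) in occupation measures has exactly the value $P^*$.

Exact LP formulations are known for deterministic control \cite{lewis}, stochastic control \cite{bhatt,ks98}, singular control \cite{ks17}, and optimal stopping \cite{cho}. The proof in \cite{source} delegates its difficult inequality to \cite[Theorem 3.3]{cho}. Like the other stochastic results just listed, that theorem descends from Echeverr\'ia's criterion for invariant measures \cite{echeverria}, \cite[Theorem 4.9.17]{ek}. On this route one recasts the problem as a stationary one, extends a positive functional by the Hahn--Banach theorem, and disintegrates it into a transition kernel. One then takes a weak limit of stationary chains and extracts a stopped process from the limit. Of these steps, we keep only a weak limit.

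Our argument works on the dual side, where one needs a function $v$ with $\Lie v+g\le0$ for a running reward $g$. If $\bw$ is a vector of test functions and $\Phi$ is concave, then $v=\Phi(\bw)$ has this property as soon as, for some $\delta>0$,
\begin{equation}\label{eq:idea}
\Phi(\bw-\delta\Lie\bw)\ \ge\ \Phi(\bw)+\delta g .
\end{equation}
Condition \eqref{eq:idea} contains no derivative of $\Phi$, so it is stable under uniform approximation. It is also the Bellman inequality of a problem about finite martingales, whose value function is concave because two martingales can be mixed by tossing a coin.

Several ingredients are borrowed. The pairing of convexity with the map $\bw-\delta\Lie\bw$ comes from the proof of Echeverr\'ia's theorem in \cite{ek}, which is the closest earlier argument; there it is integrated against a given measure to prepare the Hahn--Banach step. Obtaining a concave function by splicing martingales is Burkholder's method \cite{burkholder}, and the weak limit is the usual one for martingale problems \cite{ek}. Nearly optimal smooth dual solutions appear in deterministic control \cite{vinter}, controlled diffusions \cite{fleming}, and converse barrier theorems under ellipticity \cite{xue}.

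This paper provides
\begin{itemize}
\item A direct proof of \cite[Theorem 4.3]{source} in continuous and discrete time, which shows at once that there is no relaxation gap and no duality gap.
\item A counterexample to the expected-shortfall version \cite[Theorem 5.3]{source}, and a corrected statement.
\item Convergence of the semidefinite truncations, as a consequence of the same dual solutions.
\end{itemize}

Section \ref{sec:prelim} collects three standard facts, and Section \ref{sec:setup} fixes the setting. Section \ref{sec:mean} proves the main theorem. Sections \ref{sec:es} and \ref{sec:sos} draw the consequences for the expected shortfall and for finite truncations, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:borel} extends the theorem to discontinuous generators.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\Mp{K}$ for the finite nonnegative Borel measures on $K$, $\inp{f}{\mu}$ for $\int f\,d\mu$, and $p_\#\mu$ for the image of $\mu$ under $p$. The supremum norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. Also, $a\wedge b=\min(a,b)$ and $[a]_+=\max(a,0)$. Expected Shortfall is abbreviated to ES.

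\subsection{Stochastic Processes}

In continuous time, the generator acts on a vector space $\cs$ of test functions by
\begin{equation}\label{eq:gen}
\Lie v(t,x)=\lim_{r\downarrow0}\frac{\E_{t,x}\,v(t+r,x(t+r))-v(t,x)}{r}.
\end{equation}
A \emph{trajectory} on $[0,t^*]$ is an $X$-valued c\`adl\`ag process such that, in some filtration,
\begin{equation}\label{eq:mart}
v(t,x(t))-\int_0^t\Lie v(u,x(u))\,du\quad\text{is a martingale for every } v\in\cs .
\end{equation}

In discrete time, $\Lie=(\Pi-I)/\Delta t$ acts on all continuous functions, where $\Pi v(t,x)=\E_{t,x}\,v(t+\Delta t,x(t+\Delta t))$. A trajectory is the Markov chain with transition operator $\Pi$. The numbers $h,T,t^*$ are then multiples of $\Delta t$, and $\int_a^b$ stands for $\Delta t$ times the sum over $a,a+\Delta t,\dots,b-\Delta t$.

Where these formulas for $\Lie$ look beyond $[0,T]\times X$, as they do at $t=T$, the test functions are understood to be defined and bounded there.

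\subsection{Concave Functions}

\begin{lem}\label{lem:chain}
Let $\bv\in\cs^m$, and let $\Phi$ be a polynomial that is concave on a ball containing the values of $\bv$. If $\Phi(\bv)\in\cs$, then $\Lie\,\Phi(\bv)\le\nabla\Phi(\bv)\cdot\Lie\bv$.
\end{lem}
\begin{proof}
Insert the tangent inequality $\Phi(y')-\Phi(y)\le\nabla\Phi(y)\cdot(y'-y)$ into \eqref{eq:gen}.
\end{proof}

\begin{lem}\label{lem:approx}
On any closed ball, a concave function $W:\R^m\to\R$ is a uniform limit of polynomials that are concave on that ball.
\end{lem}
\begin{proof}
The function $W$ is continuous. Mollify it and subtract a small multiple of $|y|^2$, which makes the Hessian negative definite. Then apply the Weierstrass theorem in the $C^2$ norm.
\end{proof}

\subsection{Weak Convergence}

Let $(Z,d)$ be a compact metric space, and let $\mathbb D$ be the Skorokhod space of c\`adl\`ag paths $[0,\infty)\to Z$.

\begin{lem}[Aldous \cite{aldous}; see {\cite[Chapter 16]{kallenberg}}]\label{lem:aldous}
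A sequence of processes $z^m$ is tight in $\mathbb D$ if $d(z^m(\sigma_m),z^m(\sigma_m+c_m))\to0$ in probability whenever the $\sigma_m$ are uniformly bounded stopping times and the $c_m\ge0$ are constants tending to $0$.
\end{lem}

We also recall that $z(0)$ and $\int_0^{r\wedge\theta}f(z(u))\,du$, for continuous $f$, are continuous functions of $(z,\theta)\in\mathbb D\times[0,\infty]$. Under any given law, $z(r)$ and $\one_{\theta\le r}$ are almost surely continuous functions of $(z,\theta)$ for all but countably many $r$.

\section{Time-Windowed Risk Setup}\label{sec:setup}

\subsection{Assumptions}

The hypotheses are those of \cite{source}:
\begin{itemize}
\item[A1] $X_0$ and $X$ are compact, and $T<\infty$.
\item[A2] $p\in C(X)$.
\item[A3] The process generated by $\Lie$ is stopped at $\partial X$ and at time $T$.
\item[A4] $\cs\subseteq C([0,T]\times X)$ contains $1$, and $\Lie1=0$.
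\item[A5] $\cs$ is an algebra that separates points.
\item[A6] There are $v_1,v_2,\ldots\in\cs$ such that every pair $(v,\Lie v)$ lies in the bounded pointwise closure of the span of the pairs $(v_k,\Lie v_k)$.
\end{itemize}
As in \cite[Appendix A.2]{source}, it is understood that $t\in\cs$ and that each $\Lie v$ is continuous. In \cite{source} the generator is taken to determine the process uniquely, so that \eqref{eq:mart} describes exactly that process. Our proof does not need uniqueness, and uses A3 only through \eqref{eq:mart}. We set $\sup\emptyset=-\infty$.

\begin{rmk}
If the boundary is reached, $\Lie$ has to be the generator of the stopped process. For instance, take $\dot x=1$, $X=[-1,1]$, $X_0=\{0\}$ and $h=T=2$. A stopped trajectory exists, but with the unstopped generator the test function $x-t$ shows that Problem \ref{prob:meas} below is infeasible. Since stopping can make $\Lie v$ discontinuous at $\partial X$, Appendix \ref{app:borel} proves the main theorem without the continuity convention as well.
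\end{rmk}

\subsection{Temporal Supports}

Following \cite{source}, a constant state $s\in[h,T]$ records $t^*$. The window and its past are
\[
\Omega_+=\{(s,t)\mid s-h\le t\le s\},\qquad \Omega_-=\{(s,t)\mid 0\le t\le s-h-\Delta t\},
\]
with $\Delta t=0$ in continuous time. We write $z=(s,t,x)$ and
\[
Z=\{z\mid h\le s\le T,\ 0\le t\le s,\ x\in X\},\quad Z_0=\{z\in Z\mid t=0,\ x\in X_0\},\quad \Gamma=\{z\in Z\mid t=s\}.
\]
Let $\ch$ be the algebra of polynomials in $s$ with coefficients in $\cs$, and let $\Lh$ apply $\Lie$ with $s$ held fixed. The proofs are unchanged if further continuous test functions with $v(s,\cdot)\in\cs$ are admitted.

Let $\mathcal W=\{w_1,w_2,\dots\}\subset\ch$ list all monomials in $s,t,v_1,v_2,\dots$. This set is closed under products. It separates the points of $Z$, because by A6 two points that no $v_k$ separates are separated by no $v\in\cs$.

\section{Time-Windowed Mean Programs}\label{sec:mean}

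\subsection{Measure Program}

\begin{prob}\label{prob:meas}
Over $\mu_0\in\Mp{[h,T]\times X_0}$, $\mu_\tau\in\Mp{[h,T]\times X}$ and $\mu_\pm\in\Mp{\Omega_\pm\times X}$, compute
\begin{subequations}
\begin{align}
p^*=\sup\ &\inp{p}{\mu_+}/h\\
\textrm{s.t.}\ \ &\inp{v(s,s,x)}{\mu_\tau}=\inp{v(s,0,x)}{\mu_0}+\inp{\Lh v}{\mu_-+\mu_+}\qquad\forall v\in\ch,\label{eq:liou}\\
&\inp{1}{\mu_0}=1,\qquad\inp{1}{\mu_+}=h .
\end{align}
\end{subequations}
\end{prob}

\begin{prop}\label{prop:upper}
The values satisfy $p^*\ge P^*$.
\end{prop}
\begin{proof}
Given a trajectory on $[0,t^*]$, let $\mu_0$ and $\mu_\tau$ be the laws of $(t^*,x(0))$ and $(t^*,x(t^*))$. Let $\mu_-$ and $\mu_+$ be the integrals of the law of $(t^*,t,x(t))$ from $0$ to $t^*-h$ and from $t^*-h$ to $t^*$. Taking expectations in \eqref{eq:mart} gives \eqref{eq:liou}, and the two objectives agree.
\end{proof}

\begin{thm}[{\cite[Theorem 4.3]{source}}]\label{thm:main}
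If A1--A6 hold, then $p^*=P^*$.
\end{thm}

We prove this in the stronger form of Theorem \ref{thm:dual}.

\subsection{Function Program}

\begin{prob}\label{prob:cont}
Over $v\in\ch$ and $\gamma,\xi\in\R$, compute
\begin{subequations}\label{eq:cont}
\begin{align}
d^*=\inf\ &\gamma+h\xi\\
\textrm{s.t.}\ \ &v\le\gamma\ \text{ on }Z_0,\qquad v\ge0\ \text{ on }\Gamma,\\
&\Lh v+p/h\le\xi\ \text{ on }\Omega_+\times X,\qquad\Lh v\le0\ \text{ on }\Omega_-\times X .
\end{align}
\end{subequations}
\end{prob}

Weak duality $p^*\le d^*$ holds because any two feasible points satisfy
\begin{equation}\label{eq:weak}
\inp{p}{\mu_+}/h\le h\xi-\inp{\Lh v}{\mu_-+\mu_+}=h\xi+\inp{v(s,0,x)}{\mu_0}-\inp{v(s,s,x)}{\mu_\tau}\le\gamma+h\xi .
\end{equation}

\begin{thm}\label{thm:dual}
If A1--A6 hold, then $P^*=p^*=d^*$.
\end{thm}

Only $d^*\le P^*$ remains to be shown. Adding a constant to $p$ shifts all three values by that constant, so we assume $p\le0$. For the rest of this section, fix a real number $\gamma>P^*$.

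\subsection{A Concave Bellman Function}

This subsection concerns continuous time. Replace the window by the continuous reward
\[
g(z)=\chi(s-t)\,p(x)/h,\qquad\chi(u)=1\wedge\big([h-u]_+/\rho\big),
\]
where $\rho\in(0,h)$ is so small that $P^*+\rho\|p\|/h<\gamma$. Then
\begin{equation}\label{eq:g}
p/h\le g\le0\ \text{ on }Z,\qquad g=0\ \text{ on }\Omega_-\times X,
\end{equation}
and every trajectory in Problem \ref{prob:window} satisfies
\begin{equation}\label{eq:gval}
\E\int_0^{t^*}g(t^*,t,x(t))\,dt<\gamma .
\end{equation}

For an integer $m\ge1$, put $\delta=1/m$ and $\bw=(w_1,\dots,w_m)$. An \emph{$m$-chain} lives on a finite filtered probability space, whose initial $\sigma$-field need not be trivial. It consists of an adapted sequence $z_0,z_1,\ldots\in Z$, a martingale $M_0,M_1,\ldots\in\R^m$, and a finite stopping time $N$, such that $z_k=z_N\in\Gamma$ and $M_k=M_N$ for $k\ge N$. No dynamics are imposed on the $z_k$. Instead, the chain pays for its \emph{defect}
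\[
D=\max_{k\ge0}\Big|\,\bw(z_k)-\delta\!\!\sum_{j\le k,\ j<N}\!\!\Lh\bw(z_j)-M_k\Big| .
\]
Call $\E M_0$ the \emph{mean} of the chain and $\E\big[\delta\sum_{j<N}g(z_j)-mD\big]$ its \emph{score}. Define
\[
W_m(y)=\text{the supremum of the scores of all $m$-chains with mean }y\in\R^m .
\]

\begin{lem}\label{lem:bellman}
The function $W_m$ is finite and concave, $W_m(\bw)\ge0$ on $\Gamma$, and
\begin{equation}\label{eq:bellman}
W_m(\bw-\delta\Lh\bw)\ge W_m(\bw)+\delta g\qquad\text{on }Z .
\end{equation}
\end{lem}
\begin{proof}
Scores are nonpositive. The constant chain at $z\in\Gamma$ with $N=0$ and $M_0=y$ gives $W_m(y)\ge-m|\bw(z)-y|$. So $W_m$ is finite, and $W_m(\bw)\ge0$ on $\Gamma$. Choosing between two chains by a biased coin at time $0$ forms the same convex combination of their means and of their scores. So $W_m$ is concave.

Let $z\in Z$, and take a chain with mean $\bw(z)$. Put one deterministic step in front of it:
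\[
z'_0=z,\quad z'_{k+1}=z_k,\quad N'=N+1,\quad M'_0=\bw(z)-\delta\Lh\bw(z),\quad M'_{k+1}=M_k-\delta\Lh\bw(z).
\]
Then $M'$ is a martingale, since $\E M_0=\bw(z)$. The new first term of the defect is zero and the other terms are the old ones, so the score changes by exactly $\delta g(z)$. Taking suprema gives \eqref{eq:bellman}.
\end{proof}

\begin{lem}\label{lem:initial}
For some $m$, we have $W_m(\bw)\le\gamma$ on $Z_0$.
\end{lem}
\begin{proof}
Otherwise, for each $m$ there are $\bar z^m\in Z_0$ and an $m$-chain with mean $\bw(\bar z^m)$ and score above $\gamma$. Since $g\le0$, its defect satisfies $\E D\le|\gamma|/m$. Along a subsequence, $\bar z^m\to\bar z=(t^*,0,x_0)\in Z_0$. We show that the chains accumulate at a trajectory that violates \eqref{eq:gval}.

Put $z^m(r)=z_{\lfloor mr\rfloor}$ and $\theta^m=N/m$, and interpolate the filtration in the same way. For $w\in\mathcal W$, consider the functional
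\[
Y^w_r(z,\theta)=w(z(r))-\int_0^{r\wedge\theta}\Lh w(z(u))\,du .
\]
For large $m$, $w$ is a coordinate of $\bw$. Then $Y^{w,m}_r=Y^w_r(z^m,\theta^m)$ stays within $D+\|\Lh w\|/m$ of the corresponding coordinate of the martingale $M_{\lfloor mr\rfloor}$. Optional sampling therefore gives
\begin{equation}\label{eq:almost}
\E\,w(z^m(0))\to w(\bar z),\qquad\E\big[H_m\,(Y^{w,m}_{\sigma'_m}-Y^{w,m}_{\sigma_m})\big]\to0,
\end{equation}
for uniformly bounded stopping times $\sigma_m\le\sigma'_m$ and uniformly bounded variables $H_m$ measurable at time $\sigma_m$.

\emph{Tightness.} Let $\sigma'_m=\sigma_m+c_m$ with $c_m\to0$, so that the integral terms in \eqref{eq:almost} are negligible. Put $a=w(z^m(\sigma_m))$ and $b=w(z^m(\sigma'_m))$. Applying \eqref{eq:almost} to $w^2$ and to $w$ gives
\[
\E(b-a)^2=\E[b^2-a^2]-2\,\E[a(b-a)]\to0 .
\]
Lemma \ref{lem:aldous} now applies with the metric $\sum_j2^{-j}(1\wedge|w_j(z)-w_j(z')|)$, which induces the topology of $Z$. Along a further subsequence, $(z^m,\theta^m)$ converges in law to some $(z,\theta)$ in $\mathbb D\times[0,\infty]$. Write $z(r)=(s_r,t_r,x(r))$.

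\emph{Passage to the limit.} In \eqref{eq:almost}, take deterministic times, and let $H_m$ be a fixed continuous function of finitely many earlier values of $(z^m(u),\one_{\theta^m\le u})$. If all these times avoid a countable set, we may pass to the limit. By right continuity, each $Y^w(z,\theta)$ is then a martingale in the filtration of $(z(r),\one_{\theta\le r})$. The first part of \eqref{eq:almost}, for $w$ and $w^2$, gives $z(0)=\bar z$. The identity $\E[\one_{\theta\le r}(s_r-t_r)]=0$ holds for the chains and likewise passes to the limit, so $t_r=s_r$ for $r\ge\theta$.

\emph{The clock.} Since $\Lh s=\Lh s^2=0$, both $s_r$ and $s_r^2$ are martingales, and so $s_r=t^*$. By \eqref{eq:gen}, $\Lh t=1$ and $\Lh t^2=2t$. Hence $Y_r=t_r-r\wedge\theta$ is a martingale and, with $A=r\wedge\theta$,
\[
\E(Y_r+A)^2=\E\,t_r^2=2\,\E\int_0^r\one_{u<\theta}\,(Y_u+u)\,du=2\,\E[AY_r]+\E A^2 .
\]
Thus $Y_r=0$, that is, $t_r=r\wedge\theta$. As $t_r$ is bounded, $\theta$ is finite, and $\theta=t_\theta=t^*$.

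It follows that $z(r)=(t^*,r,x(r))$ on $[0,t^*]$. So \eqref{eq:mart} holds for each $v_k$, and by A6 and bounded convergence it holds for all $v\in\cs$. Hence $x$ is a trajectory from $x_0$. Finally, as $g\le0$, the score of the $m$th chain is at most $\E\int_0^{T\wedge\theta^m}g(z^m(r))\,dr$. In the limit we get $\gamma\le\E\int_0^{t^*}g(t^*,r,x(r))\,dr$, contradicting \eqref{eq:gval}.
\end{proof}

\subsection{No Relaxation Gap}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:dual}]
Let $\eta>0$. It suffices to find $v\in\ch$, and $g$ obeying \eqref{eq:g}, with
\begin{equation}\label{eq:goal}
v\le\gamma+\eta\ \text{ on }Z_0,\qquad v\ge-\eta\ \text{ on }\Gamma,\qquad\Lh v+g\le\eta\ \text{ on }Z .
\end{equation}
Indeed, $v+2\eta(1+s-t)$ then satisfies all four constraints in \eqref{eq:cont} strictly, with $\xi=0$ and with $\gamma+(4+2T)\eta$ in place of $\gamma$. Letting $\eta\downarrow0$ and $\gamma\downarrow P^*$ gives $d^*\le P^*$.

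\emph{Continuous time.} Take $m$ from Lemma \ref{lem:initial}, and a closed ball containing the values of $\bw$ and $\bw-\delta\Lh\bw$. By Lemma \ref{lem:approx}, some polynomial $\Phi$ is concave and within $\eta\delta/2$ of $W_m$ on this ball. Set $v=\Phi(\bw)\in\ch$. The first two parts of \eqref{eq:goal} follow from Lemmas \ref{lem:initial} and \ref{lem:bellman}. For the third, use Lemma \ref{lem:chain} at fixed $s$, then concavity, then \eqref{eq:bellman}:
\[
\delta\Lh v\ \le\ \delta\,\nabla\Phi(\bw)\cdot\Lh\bw\ \le\ \Phi(\bw)-\Phi(\bw-\delta\Lh\bw)\ \le\ -\delta g+\delta\eta .
\]

\emph{Discrete time.} Here there is a formula. Let $\chi:\R\to[0,1]$ be continuous, equal to $1$ on $[\Delta t,h]$ and to $0$ outside $(0,h+\Delta t)$. Then $g=\chi(s-t)p/h$ obeys \eqref{eq:g}. Set
\begin{equation}\label{eq:discrete}
V=\Delta t\sum_{k\ge0}\Pi^kg,\qquad v=V-\kappa\sin^2\big(\pi(s-t)/\Delta t\big).
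\end{equation}
The term $\Pi^kg$ vanishes for $t\ge s-k\Delta t$, so the sum is finite and continuous. We have $\Lh v=-g$, and $v=0$ on $\Gamma$. At a point of $Z_0$ where $s$ is a multiple of $\Delta t$, the value of $V$ is an objective value of Problem \ref{prob:window}, so $V<\gamma$ there. The sine therefore has no zero on the compact set $Z_0\cap\{V\ge\gamma\}$, and $v\le\gamma$ on $Z_0$ for large $\kappa$. Since $\Lh$ is a bounded operator, any polynomial uniformly close enough to $v$ satisfies \eqref{eq:goal}.
\end{proof}

\section{Time-Windowed CVaR Programs}\label{sec:es}

Fix $\epsilon\in(0,1]$ and let $J=[\min p,\max p]$. The ES, or conditional value at risk, of a law $Q$ on $J$ is the mean of its upper $\epsilon$-tail. Equivalently \cite{rockafellar},
\[
\mathrm{ES}_\epsilon(Q)=\min_{\lambda\in J}\inp{f_\lambda}{Q},\qquad f_\lambda(q)=\lambda+[q-\lambda]_+/\epsilon .
\]
The ES program of \cite{source} adds to Problem \ref{prob:meas} two measures $\nu,\hat\nu\in\Mp{J}$ with $\inp{1}{\nu}=1$ and $\epsilon\nu+\hat\nu=p_\#\mu_+/h$, and maximizes $\inp{q}{\nu}$. Its value $p^*_{ES}$ is thus the supremum of $\mathrm{ES}_\epsilon(p_\#\mu_+/h)$ over the feasible set of Problem \ref{prob:meas}.

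Let $\mathcal Q$ be the set of window laws $\frac1h\int_{t^*-h}^{t^*}\mathrm{Law}\big(p(x(t))\big)\,dt$ of the trajectories in Problem \ref{prob:window}. Theorem 5.3 of \cite{source} asserts that $p^*_{ES}=\sup_{\mathcal Q}\mathrm{ES}_\epsilon$. The correct statement needs the convex hull of $\mathcal Q$, which amounts to choosing $t^*$ and $x(0)$ at random.

\begin{cor}\label{cor:es}
If A1--A6 hold, then
\[
p^*_{ES}=\min_{\lambda\in J}\,\sup_{Q\in\mathcal Q}\inp{f_\lambda}{Q}=\sup_{Q\in\operatorname{conv}\mathcal Q}\mathrm{ES}_\epsilon(Q).
\]
\end{cor}
\begin{proof}
Theorem \ref{thm:main}, applied to $f_\lambda\circ p$, bounds the first quantity by the second. The pairing $\inp{f_\lambda}{Q}$ is continuous, convex in $\lambda$ on a compact interval, and affine in $Q$, so the second equals the third by the minimax theorem \cite{sion}. The third is at most the first, because mixtures of the measures in Proposition \ref{prop:upper} are feasible.
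\end{proof}

\begin{rmk}
The convex hull cannot be omitted. Take $\dot x=(1,0)$ on $X=[-2,2]^2$, with $X_0=\{(0,0),(0,1)\}$, $h=T=1$, $\epsilon=1/2$ and $p=x_1x_2+\frac34(1-x_2)$. The two window laws are the point mass at $3/4$ and the uniform law on $[0,1]$, and each has ES equal to $3/4$. Their mixture with weights $1/3$ and $2/3$ has ES equal to $2(\frac13\cdot\frac34+\frac16\cdot\frac78)=\frac{19}{24}>\frac34$. The gap persists if the ES is instead applied to the time averages, which are $3/4$ and $1/2$.
\end{rmk}

\section{Finite Truncation}\label{sec:sos}

Suppose now that $p$ is a polynomial, that $\Lie$ maps polynomials to polynomials, and that the $v_k$ in A6 are polynomials. Suppose also that each support set is described by polynomial inequalities $a_i\ge0$, one of which is a ball constraint. Putinar's theorem \cite{putinar} says that every polynomial strictly positive on such a set has the form $\sigma_0+\sum_i\sigma_ia_i$, with the $\sigma_i$ sums of squares.

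The degree-$k$ moment relaxation replaces each measure by a linear functional that is nonnegative on such expressions and obeys the linear constraints, up to degrees that tend to infinity with $k$. Denote its values by $p^*_k\ge p^*$ and $p^*_{ES,k}\ge p^*_{ES}$. The convergence in \cite[Theorem 6.4]{source} now needs no bounds on pseudo-moments.

\begin{cor}
Under A1--A6 and the conditions above, $p^*_k\to P^*$ and $p^*_{ES,k}\to p^*_{ES}$.
\end{cor}
\begin{proof}
The nearly optimal dual solutions of Section \ref{sec:mean} are now polynomials, and they satisfy \eqref{eq:cont} strictly. By Putinar's theorem, for each of them the computation \eqref{eq:weak} is valid in the relaxation once $k$ is large. This gives the first limit.

For the second, take the minimizing $\lambda$ in Corollary \ref{cor:es} and a polynomial $f$ with $f_\lambda<f<f_\lambda+\eta$ on $J$. Both $f-\lambda$ and $\lambda+\epsilon(f-\lambda)-q$ are strictly positive on $J$. For large $k$, the relaxation therefore satisfies
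\[
\inp{q}{\nu}\le\lambda+\inp{f-\lambda}{\epsilon\nu+\hat\nu}=\inp{f\circ p}{\mu_+}/h .
\]
The first limit, applied to $f\circ p$, gives $\limsup_k p^*_{ES,k}\le p^*_{ES}+\eta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Exactness of the time-windowed mean program can be proved without representing its feasible measures by processes. Two operations on finite martingales, mixing and adding a first step, produce a concave function whose polynomial approximations are nearly optimal dual solutions. The only nonconstructive step is the choice of $m$ in Lemma \ref{lem:initial}. A quantitative form of that lemma for particular classes of generators would be a first step toward degree bounds for the hierarchy.

\appendix

\section{Theorem \ref{thm:main} for Discontinuous Generators}\label{app:borel}

The generator of a diffusion stopped at $\partial X$ is the It\^o operator in the interior and $\partial_t$ on the boundary, so $\Lie v$ may jump. The representation route handles discontinuities by adding control variables \cite[Corollary 1.10]{ks17}. In our proof one extra penalty is enough.

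\begin{prop}
The equality $p^*=P^*$ remains true if each $\Lie v$ is only bounded and Borel.
\end{prop}
\begin{proof}
Proposition \ref{prop:upper} is unaffected. Assume $p\le0$, fix a feasible point of Problem \ref{prob:meas}, and put $\mu=\mu_-+\mu_+$. By \eqref{eq:g}, its objective is at most $\inp{g}{\mu}$. Testing \eqref{eq:liou} with $t$ gives $\inp{1}{\mu}\le T$.

In discrete time, \eqref{eq:liou} is an equality of finite measures, so it applies to the bounded Borel function $v$ in \eqref{eq:discrete}. Thus $\inp{g}{\mu}=\inp{v(s,0,x)}{\mu_0}$ for every $\kappa$. It follows that $s$ is $\mu_0$-almost surely a multiple of $\Delta t$, and that $\inp{g}{\mu}=\inp{V(s,0,x)}{\mu_0}\le P^*$.

In continuous time, fix $\gamma>P^*$ and $\eta>0$. Lusin's theorem gives compact sets $K_1\subseteq K_2\subseteq\dots\subseteq Z$ with $\sum_i\mu(Z\setminus K_i)\le\eta$, such that every $\Lh w_j$ has a continuous restriction to every $K_i$. In the score of an $m$-chain, replace $g$ by
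\[
g_m=g-\sum_{i\le m}\one_{Z\setminus K_i}\ \le\ g .
\]
Lemma \ref{lem:bellman} holds with $g_m$ in place of $g$.

The proof of Lemma \ref{lem:initial} used continuity of $\Lh w$ only to pass to the limit in the second part of \eqref{eq:almost}. A score above $\gamma$ now forces
\[
\E\int_0^{\theta^m}\one_{Z\setminus K_i}(z^m(r))\,dr\le|\gamma|/i\qquad(m\ge i).
\]
The limit $(z,\theta)$ obeys the same bound, because $Z\setminus K_i$ is open in $Z$ and so the integral is lower semicontinuous on $\mathbb D\times[0,\infty]$. Replace $\Lh w$ by a continuous extension of its restriction to $K_i$ with no larger norm. This changes $Y^w_r$ by at most $2\|\Lh w\|\,|\gamma|/i$ in $L^1$, both for the chains and for their limit. Letting $m\to\infty$ and then $i\to\infty$ justifies the passage to the limit, so Lemma \ref{lem:initial} still holds.

We obtain $v$ satisfying \eqref{eq:goal} with $g_m$ in place of $g$. Inserting it into \eqref{eq:liou} gives
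\[
\inp{g}{\mu}\le\inp{g_m}{\mu}+\eta\le-\inp{\Lh v}{\mu}+(1+T)\eta\le\gamma+(3+T)\eta .
\]
Let $\eta\downarrow0$ and $\gamma\downarrow P^*$.
\end{proof}

\end{document}
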